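# Communication-Optimal Decentralized Methods with Decaying Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local updates are a standard way to save communication, and Li, Yang, Wang and Zhang proposed shortening them as training proceeds. We determine how much such a decay can save. The task is to find an $\varepsilon$-stationary point when the local objectives are convex and $L$-smooth, the initial error is $\Delta$, and the degree of non-iid is $\kappa$. Known communication bounds for this task are polynomial in $L\Delta$. We show that the optimal dependence is logarithmic. On a complete graph with an even number of nodes, the best zero-respecting method uses $(1+o(1))\frac{\kappa}{2\varepsilon}\ln\frac{L\Delta}{\kappa^2}$ communications whenever $\varepsilon\ll\kappa\ll\sqrt{L\Delta}$. For ill-conditioned problems on networks with spectral gap $1-\rho$, the worst-case order is larger by $1/\sqrt{1-\rho}$. Both bounds are attained by a splitting method with decaying local phases. We also show that plain local decentralized SGD needs only polylogarithmically many communications in $L\Delta$ when its period is repeatedly halved, while every fixed period needs linearly many.

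**Index Terms**—Distributed Optimization, Local Updates, Communication Complexity, Lower Bounds

## I. Introduction

We consider $n$ worker nodes that jointly solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{k=1}^n f_k(x),\qquad f_k(x):=\mathbb E_{\xi\sim\mathcal D_k}[F_k(x;\xi)].\tag{1}$$
Node $k$ can sample only from $\mathcal D_k$, the distributions may differ, and messages travel only along the edges of a network. The goal is a point with $\|\nabla f(x)\|\le\varepsilon$. The cost depends on the smoothness $L$, the initial error $\Delta$, the degree of non-iid $\kappa$, and the spectral gap $1-\rho$.

Because communication is expensive, nodes usually perform many local updates between exchanges. Li, Yang, Wang and Zhang [1] asked how the two kinds of steps should be combined. Their algorithm, LD-SGD, accepts any update scheme, and they observed that repeatedly halving the number of local updates lowers the final error. Their analysis averages the gradient norm over all steps, so it gives no extra credit for communicating late. It leaves open whether decay changes the order of the communication cost, and what the least possible cost is.

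We answer these questions for convex local objectives. The regime of interest is $\varepsilon\ll\kappa\ll\sqrt{L\Delta}$, where no node can solve the problem alone and the problem is ill-conditioned. Our main result is that local updates remove all but a logarithm of the conditioning from the communication cost. We give an algorithm and a matching lower bound. On the complete graph, even the leading constants match.

We then return to LD-SGD itself. The halving scheme of [1] already has polylogarithmic dependence on $L\Delta$, and it is optimal among all update schemes up to logarithmic factors. No fixed period comes close. Table I summarizes the results.

**Table I.** Communications needed with exact gradients. The parameter ranges and networks are given in the theorems.

| Method | Communications |
|---|---|
| LD-SGD, fixed period [1], [4] | $O\big(\frac{\kappa L\Delta}{(1-\rho)\varepsilon^3}\big)$ |
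| Accelerated methods [8], [9] | $\tilde O\big(\frac{\sqrt{L\Delta}}{\varepsilon\sqrt{1-\rho}}\big)$ |
| **Best method, complete graph** (Theorem 2) | $(1+o(1))\frac{\kappa}{2\varepsilon}\ln\frac{L\Delta}{\kappa^2}$ |
| **Best method, worst network** (Theorem 2) | $\Theta\big(\frac{\kappa}{\varepsilon\sqrt{1-\rho}}\ln\frac{L\Delta}{\kappa^2}\big)$ |
| LD-SGD, halving (Corollary 1) | $O\big(\frac{\kappa^2}{(1-\rho)\varepsilon^2}\ln^2\frac{L\Delta}{\varepsilon^2}\big)$ |
| LD-SGD, any scheme (Theorem 7) | $\Omega\big(\frac{\kappa^2}{(1-\rho)\varepsilon^2}\ln\frac{L\Delta}{\kappa^2}\big)$ |
| LD-SGD, fixed or growing period (Theorem 7) | $\Omega\big(\frac{L\Delta}{(1-\rho)\varepsilon^2}\big)$ |

## II. Related Work

### A. Decentralized SGD and local updates

Decentralized SGD (D-SGD) [2] and Local SGD [3] are both covered by the analyses in [1], [4]. Decreasing periods are advocated in [5], [6], and [7] finds that communication is most useful late in training. These works do not determine the optimal communication complexity.

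### B. Communication efficient algorithms

With exact averaging, the method of [8] finds an $\varepsilon$-stationary point in $O(\sqrt{L\Delta}/\varepsilon)$ rounds. Accelerated decentralized methods [9] and local methods with control variates [10], applied to a regularized objective, have the same square-root dependence on $L\Delta$.

Communication bounds free of $L$ are known for the *function value*, both for primal-dual methods [11], [12] and for Local SGD [13]. Converting them through $\|\nabla f\|^2\le 2L(f-\inf f)$ brings back a polynomial factor. To our knowledge, no earlier communication bound for stationarity under Assumption 3 below is logarithmic in $L$.

### C. Most related work

The idea of making a gradient small by sweeping through geometrically spaced scales comes from recursive regularization in serial stochastic optimization [14], [15]. Those analyses add up one error per scale and lose further logarithms. Our potential function avoids this loss.

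With constant parameters, our algorithm is Peaceman–Rachford splitting [16], [17], known in federated learning as FedSplit [18]. Geometric parameter sequences are classical for commuting linear operators [16], [19], and increasing penalties have been used in decentralized optimization [20]. Our new ingredient is an indefinite potential that never increases under decay, for arbitrary convex objectives.

Our general lower bound splits a chain function between two groups of nodes, as in [21], [9]. The examples for LD-SGD adapt the two-dimensional example of [22] and the piecewise quadratic of [23]. The moving comparison point in Appendix D is inspired by [24].

## III. Notation and Preliminaries

### A. Decentralized system

The network is described by a symmetric doubly stochastic matrix $W$, whose nonzero entries mark the edges. In one *communication*, every node may send vectors to its neighbors. The complete graph is $W=Q:=\frac1n\mathbf 1\mathbf 1^\top$. All nodes start at the origin, and $f(0)-\inf f\le\Delta$.

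Our general lower bound applies to the usual class of methods [21], [9], [25].

**Definition 1 (Zero-respecting).** A coordinate set $S$ is *closed* for node $k$ if $\nabla f_k$ maps $\mathbb R^S$ into itself. A method is *zero-respecting* if, whenever all vectors held by a node lie in such an $\mathbb R^S$, so does everything it computes before the next communication. The output is a linear combination of vectors held by the nodes.

This allows unlimited local computation, including exact proximal steps, and any number of vectors per message.

### B. Notation

For $X=[x^{(1)},\dots,x^{(n)}]\in\mathbb R^{d\times n}$, let $\bar x=\frac1nX\mathbf 1$ and $X^\perp=X(I-Q)$. We use the normalized inner product $\langle X,Y\rangle=\frac1n\operatorname{tr}(X^\top Y)$ and its norm. For $H\succeq0$, write $\|X\|_H^2=\langle XH,X\rangle$.

Let $\mathcal F(X)=\frac1n\sum_kf_k(x^{(k)})$, so that $\nabla\mathcal F(X)=[\nabla f_k(x^{(k)})]_{k}$. For $h\ge0$, $\operatorname{prox}_h(C)$ is the solution $X$ of $X+h\nabla\mathcal F(X)=C$. Each node computes its own column without communicating. Finally,
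$$\kappa(x)^2:=\frac1n\sum_{k=1}^n\|\nabla f_k(x)-\nabla f(x)\|^2 .$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### C. Local Decentralized SGD (LD-SGD)

Given an update scheme $\mathcal I_T\subset[T]$, LD-SGD [1] iterates $X_{t+1}=(X_t-\eta G(X_t;\xi_t))W_t$. Here $G(X_t;\xi_t)$ collects the stochastic gradients, and $W_t=W$ if $t\in\mathcal I_T$ and $W_t=I$ otherwise. Put $\rho_t=\rho$ if $t\in\mathcal I_T$ and $\rho_t=1$ otherwise, and let $\rho_{s,t-1}=\prod_{l=s}^{t-1}\rho_l$. The communications divide the steps into *rounds*, each ending with a communication.

## IV. Local Decentralized Splitting (LD-Split)

We first describe the algorithm and then state the main results.

### A. The Algorithm

A local phase is a proximal step. Its parameter plays the role of $\eta$ times the number of local updates in LD-SGD. The following definition says how it may decay.

**Definition 2 (Admissible scheme).** Let $\theta\in(0,1)$ and $\nu\in[0,1/L]$. Numbers $a_r\ge0$ and $b_r>0$, $0\le r\le R$, are *admissible* if $b_r\ge\nu$ and
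$$a_r-a_{r+1}=b_r+b_{r+1},\qquad b_r-b_{r+1}=\theta^2(a_r+a_{r+1}).\tag{2}$$
We write $h_r=a_r+b_r$ and define $\omega$ by $\theta=\tanh(\omega/2)$.

Let $H=(I-W)/(1+\rho)$, $K=I-H$ and $\gamma=\frac{1-\rho}{1+\rho}$. Then $\gamma(I-Q)\preceq H\preceq I-Q$ and $Q\preceq K\preceq I$.

> **Algorithm 1** LD-Split
>
> **Input:** an admissible scheme and a matrix $X_0$.
>
> Set $G_0=\nabla\mathcal F(X_0)$, $Z_0=X_0-\nu G_0$, $Y_0=U_0=G_0$, and $P_0=-(Z_0+b_0G_0)/a_0$.
>
> **For** $r=0,\dots,R-1$, with $h=h_{r+1}$:
>
> 1. $A\gets Z_r-hY_r$ and $A'\gets a_{r+1}(U_r+P_r)$.
> 2. *Communication:* $C\gets A+(A'-A)H$.
> 3. *Local updates:* $X_{r+1}\gets\operatorname{prox}_{h-\nu}(C)$, $G_{r+1}\gets\nabla\mathcal F(X_{r+1})$, $Z_{r+1}\gets X_{r+1}-\nu G_{r+1}$.
> 4. $Y_{r+1}\gets(A-Z_{r+1})/h$, $U_{r+1}\gets(A'-Z_{r+1})/h$, $P_{r+1}\gets U_{r+1}-U_r-P_r$.

The algorithm is zero-respecting, and each node sends one vector per communication. The matrix $U_rH$ acts as a control variate.

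### B. Convergence Analysis

*1) Assumptions:* We use the four assumptions of [1], adding convexity to the first.

**Assumption 1 (Convexity and smoothness).** Each $f_k$ is convex, and $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use samples that are independent across nodes and steps.

**Assumption 3 (Degree of non-iid).** $\kappa(x)\le\kappa$ for all $x$.

**Assumption 4 (Connectivity).** The spectral norm $\rho$ of $W-Q$ is less than $1$.

*2) Main Results:* Both upper bounds for LD-Split rest on the following theorem, proved in Appendix A.

**Theorem 1 (LD-Split with any admissible scheme).** *Under Assumptions 1 and 4, the sequence*
$$E_r=(1-\theta^2)\|Y_r\|_K^2+\|P_r\|_H^2-\theta^2\|U_r\|_H^2\tag{3}$$
*is non-increasing.*

The first term of (3) controls the average gradient. The negative term measures the current heterogeneity and has size at most about $\theta^2\kappa^2/\gamma$. So if $E_0$ is small, the average gradient stays below about $\theta\kappa/\sqrt\gamma$, however long the decay lasts.

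Let $R^\star$ be the least number of communications with which a zero-respecting method, using exact gradients, finds an $\varepsilon$-stationary point of every instance with parameters $L,\Delta,\kappa$ on a given network. The dimension is unrestricted.

**Theorem 2 (Optimal communication complexity).**

*(i) Let $W=Q$ and let $n$ be even. If $\kappa/\varepsilon\to\infty$ and $L\Delta/\kappa^2\to\infty$, at any relative speed, then*
$$R^\star=(1+o(1))\,\frac{\kappa}{2\varepsilon}\,\ln\frac{L\Delta}{\kappa^2}.$$

*(ii) Let $\varepsilon\le\kappa/12$ and $\frac{L\Delta}{\kappa^2}\ge\frac{\kappa}{(1-\rho)\varepsilon}$. Then on every network*
$$R^\star\lesssim\frac{\kappa}{\varepsilon\sqrt{1-\rho}}\ln\frac{L\Delta}{\kappa^2}.$$
*The reverse inequality holds on a path with $n$ divisible by $3$, when $I-W$ is one quarter of its Laplacian.*

Theorem 2 follows from Theorems 3–5 below; see Appendix C.

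## V. Two Decaying Schemes

The recursion (2) has an exponential solution and a hyperbolic one. The proofs for both are in Appendix B. For $\delta\in(0,1]$, the *regularized problem* has objectives $f_k^\mu=f_k+\frac\mu2\|\cdot\|^2$, where $\mu=\delta^2\varepsilon^2/(2\Delta)$.

### A. Geometric Decay on Any Network

Take
$$\nu=0,\qquad a_r=a_0e^{-\omega r},\qquad b_r=\theta a_r,\qquad X_0=\operatorname{prox}_{h_0}(0).\tag{4}$$

**Theorem 3 (LD-Split with geometric decay).** *Let Assumptions 1 and 4 hold.*

*(i) Let $0<\alpha\le\frac14$, $\sinh(\omega/2)=\alpha\sqrt\gamma$, and $h_R\le\alpha\sqrt\gamma/(4L)$. Then*
$$\|\nabla f(\bar x_R)\|\le\frac{\alpha\,\kappa(\bar x_R)+\|G_0\|}{1-2\alpha}.\tag{5}$$
*The same bound holds for $\big(\frac1n\sum_k\|\nabla f(x_R^{(k)})\|^2\big)^{1/2}$.*

*(ii) Suppose also that Assumption 3 holds, $\delta:=\varepsilon/\kappa\le\frac18$, and $\kappa^2\le L\Delta$. Run with suitable parameters on the regularized problem, the scheme makes both quantities at most $\varepsilon$ for the original $f$, with*
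$$R\le1+\frac{\kappa}{2(1-5\delta)\,\varepsilon\sqrt\gamma}\,\ln\frac{64L\Delta}{\delta^7\kappa^2\sqrt\gamma}.$$

### B. Hyperbolic Decay on the Complete Graph

The logarithm in Theorem 3 contains powers of $\kappa/\varepsilon$. When $W=Q$, we remove them by using a short warm start and the scheme
$$a_r=\frac\nu\theta\sinh(\omega(R-r)),\qquad b_r=\nu\cosh(\omega(R-r)).\tag{6}$$
It satisfies (2) by the sum-to-product formulas. Its local phases first shrink geometrically and then linearly, reaching zero in the last round.

**Theorem 4 (LD-Split with hyperbolic decay).** *Let Assumptions 1 and 3 hold, $W=Q$, $\kappa^2\le L\Delta$, and $\varepsilon/\kappa\le\delta\le\frac18$. Run (6) on the regularized problem, with the warm start and parameters of Appendix B. Then all nodes hold the same $\varepsilon$-stationary point of $f$ after a total of at most*
$$\frac{\kappa}{2(1-5\delta)\,\varepsilon}\ln\frac{9L\Delta}{\delta\kappa^2}+\frac{2\kappa}{\delta\varepsilon}$$
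*communications.*

## VI. A Matching Lower Bound

The next theorem shows that neither the factor $\kappa/\varepsilon$ nor the logarithm can be removed. It is proved in Appendix C.

**Theorem 5 (Any zero-respecting method).** *Suppose the network contains two disjoint sets of $\beta n$ nodes each, at distance $D$. If $\varepsilon<\beta\kappa/2$ and $L\Delta\ge2\kappa^2$, then*
$$R^\star\ge D\left[\Big(\frac{\beta\kappa}{\varepsilon}-2\Big)\ln\frac{L\Delta}{2\kappa^2}-2\right].$$
*This holds even if every $f_k$ is required to be $\kappa$-Lipschitz.*

## VII. Decaying the Local Updates of LD-SGD

We now drop the control variates and the proximal steps. The *halving scheme* runs $M$ rounds of length $2^J$, then $M$ rounds of length $2^{J-1}$, and so on down to length $1$. This is the scheme $\mathcal I_T^2$ of [1] with $I_1=2^J-1$ and $I_2=1$. It has $T=M(2^{J+1}-1)$ steps and $M(J+1)$ communications. Proofs are in Appendices D and E.

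**Theorem 6 (LD-SGD with halving).** *Let Assumptions 1–4 hold, $\eta\le\frac{1-\rho}{2L}$, and $m:=(1-\rho)M\ge2$. Then*
$$\begin{aligned}\mathbb E\|\nabla f(\bar x_{T+1})\|^2\lesssim{}&\underbrace{\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+\eta^2L^2\Big(\frac{\sigma^2}{1-\rho}+\frac{\kappa^2}{(1-\rho)^2}\Big)}_{\text{bound for D-SGD}}\\&+\underbrace{\frac{\eta L\sigma^2\ln m+\kappa^2\ln(2+\eta LT)}{m}}_{\text{cost of local updates}}.\end{aligned}$$

The condition on $\eta$ does not involve the length of the rounds.

**Corollary 1.** *If $\sigma=0$ and $2\varepsilon\le\kappa\le\sqrt{L\Delta}$, the halving scheme finds an $\varepsilon$-stationary point with $O\big(\frac{\kappa^2}{(1-\rho)\varepsilon^2}\ln^2\frac{L\Delta}{\varepsilon^2}\big)$ communications.*

**Theorem 7 (Limits of LD-SGD).** *Let $n$ be even, $W=\rho I+(1-\rho)Q$, $\sigma=0$, and $\kappa^2\le L\Delta$. Let $\varepsilon/\kappa$ be at most a small absolute constant.*

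*(i) There is an instance on which $\|\nabla f(\bar x_t)\|\le\varepsilon$ requires at least*
$$\frac{\kappa^2}{8(1-\rho)\varepsilon^2}\ln\frac{L\Delta}{\kappa^2}$$
*communications. This holds for every update scheme and all step sizes $\eta_t\in[0,1/L]$, even if they are chosen adaptively.*

*(ii) Let the step size $\eta\le1/(2L)$ be constant, and let $[T]$ consist of $R$ rounds of non-decreasing length. If $\|\nabla f(\bar x_{T+1})\|\le\varepsilon$ on every instance, then*
$$R\gtrsim\frac1{1-\rho}\min\Big\{T,\frac{\kappa L\Delta}{\varepsilon^3}\Big\}\gtrsim\frac{L\Delta}{(1-\rho)\varepsilon^2}.$$

## VIII. Discussion

### A. Where heterogeneity enters

Inequality (5) does not use Assumption 3. Only the heterogeneity at the output appears, so heterogeneity is paid for once and not at every scale. This is why a single logarithm suffices.

The proof of (5) uses only that the maps $\nabla f_k$ are monotone and Lipschitz. It therefore also applies to convex-concave saddle-point problems and monotone games.

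### B. On Linear Speedup

Treat $L,\Delta,\sigma,\kappa$ as constants, and take $\eta=\sqrt{n/T}$ as in [1]. With $m$ of order $\sqrt{nT}\ln T$ and $T$ large, Theorem 6 gives the rate $O(1/\sqrt{nT})$ at the last iterate. It uses $O(\sqrt{nT}\ln^2T/(1-\rho))$ communications, compared with $O((nT)^{3/4}/(1-\rho))$ in [1]. If $\kappa=0$, then $m$ of order $n\ln n$ suffices.

### C. Local computation

LD-Split is stated with exact local steps. Its output is a Lipschitz function of the errors made in finitely many proximal and gradient evaluations. Local SGD and local sampling make these errors arbitrarily small in mean square without any communication. Hence, for $\sigma>0$, the same number of communications gives $\mathbb E\|\nabla f\|^2\le\varepsilon'^2$ for any $\varepsilon'>\varepsilon$. We have not optimized the amount of local work.

## IX. Conclusion

We have determined the communication complexity of finding stationary points of ill-conditioned convex problems with non-iid data, including the leading constant on the complete graph. Decaying local updates attain it. They also reduce the dependence of plain LD-SGD on $L\Delta$ from linear to polylogarithmic.

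Unlike the analysis in [1], our upper bounds require convexity. The exact constant on sparse networks and the exact logarithmic factor for LD-SGD remain open.

## Appendix A: Proof of Theorem 1

**Lemma 1 (Identities).** *For all $r$,*
$$G_r=Y_rK+U_rH,\qquad Z_r=-a_rP_r-b_rU_r.\tag{7}$$
*For $r<R$, with $\bar a=(a_r+a_{r+1})/2$,*
$$\frac{Z_r-Z_{r+1}}{\bar a}=(1-\theta^2)(Y_r+Y_{r+1})=P_{r+1}-P_r-\theta^2(U_r+U_{r+1}).\tag{8}$$

*Proof.* For $r=0$, (7) holds by construction. Step 3 gives $Z_{r+1}+hG_{r+1}=C=AK+A'H$, and Step 4 then gives the first identity. Also,
$$Z_{r+1}=A'-hU_{r+1}=a_{r+1}(U_{r+1}-P_{r+1})-hU_{r+1},$$
which is the second.

Let $\bar b=(b_r+b_{r+1})/2$. By (2), $a_{r+1}=\bar a-\bar b$ and $b_{r+1}=\bar b-\theta^2\bar a$, so $h=(1-\theta^2)\bar a$. Steps 1 and 4 give $Z_r-Z_{r+1}=h(Y_r+Y_{r+1})$, the first expression in (8). Moreover,
$$\begin{aligned}a_{r+1}P_{r+1}-a_rP_r&=\bar a(P_{r+1}-P_r)-\bar b(P_r+P_{r+1}),\\ b_{r+1}U_{r+1}-b_rU_r&=\bar b(U_{r+1}-U_r)-\theta^2\bar a(U_r+U_{r+1}).\end{aligned}$$
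Adding these and using $U_{r+1}-U_r=P_r+P_{r+1}$ gives the second expression. ∎

*Proof of Theorem 1.* Assumption 1 implies co-coercivity:
$$\langle\nabla\mathcal F(X)-\nabla\mathcal F(X'),X-X'\rangle\ge\tfrac1L\|\nabla\mathcal F(X)-\nabla\mathcal F(X')\|^2.\tag{9}$$
Therefore
$$\begin{aligned}0&\overset{(a)}{\ge}\bar a^{-1}\langle G_{r+1}-G_r,Z_r-Z_{r+1}\rangle\\&\overset{(b)}{=}(1-\theta^2)\langle(Y_{r+1}-Y_r)K,\,Y_r+Y_{r+1}\rangle\\&\qquad+\langle(U_{r+1}-U_r)H,\,P_{r+1}-P_r-\theta^2(U_r+U_{r+1})\rangle\\&\overset{(c)}{=}E_{r+1}-E_r,\end{aligned}$$
where (a) follows from (9) and $\nu\le1/L$, (b) from Lemma 1, and (c) from $U_{r+1}-U_r=P_r+P_{r+1}$. ∎

## Appendix B: Proofs for the Two Decaying Schemes

### A. Useful lemmas

**Lemma 2 (Regularization).** *Let $\varepsilon\le\kappa\le\sqrt{L\Delta}$. The regularized problem is $2L$-smooth and has the same function $\kappa(x)$. Its minimizer satisfies $\|x^*\|\le2\Delta/(\delta\varepsilon)$. For all $x$, $\|\nabla f(x)\|\le\|\nabla f^\mu(x)\|+\delta\varepsilon$.*

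*Proof.* We have $\mu\le L$, the added term is common to all nodes, and $\frac\mu2\|x^*\|^2\le\Delta$. Convexity gives $\langle\nabla f(x),x\rangle\ge f(x)-f(0)\ge-\Delta$. Hence
$$\|\nabla f^\mu(x)\|^2\ge\|\nabla f(x)\|^2-2\mu\Delta=\|\nabla f(x)\|^2-\delta^2\varepsilon^2.\qquad∎$$

**Lemma 3 (Halpern iteration [26]).** *Let $\mathcal T$ be a nonexpansive map on a Hilbert space with a fixed point $C^*$. Let $C^{j+1}=\frac1{j+2}C^0+\frac{j+1}{j+2}\mathcal T(C^j)$. Then $\|C^j-\mathcal T(C^j)\|\le2\|C^0-C^*\|/(j+1)$.*

### B. Proof of Theorem 3

*Part (i).* Since $X_0=-h_0G_0$, we have $P_0=G_0$ and $E_0=(1-\theta^2)\|G_0\|^2$. Note that $\theta/\sqrt{1-\theta^2}=\sinh(\omega/2)=\alpha\sqrt\gamma$. Define
$$S=\|G_0\|+\alpha\sqrt\gamma\,\|U_R\|_H .$$
Theorem 1 gives $\|Y_R\|_K\le S$ and $\|P_R\|_H\le S$. Also, $\theta\|U_R\|_H\le S$. By (7),
$$L\|X_R^\perp\|\le\frac{L\|X_R\|_H}{\sqrt\gamma}\le\frac{2Lh_RS}{\sqrt\gamma}\le\frac{\alpha S}2.$$
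Smoothness then gives $\|G_R^\perp\|\le\kappa(\bar x_R)+\alpha S/2$. Using (7) again,
$$\sqrt\gamma\,\|U_R\|_H\le\|U_RH\|=\|(G_R-Y_RK)^\perp\|\le\kappa(\bar x_R)+\tfrac\alpha2S+S.$$
Substituting into the definition of $S$ yields
$$(1-\alpha-\alpha^2/2)\,S\le\|G_0\|+\alpha\kappa(\bar x_R).$$

Finally, $\|\bar g_R\|=\|\bar y_R\|\le\|Y_R\|_K\le S$. Both quantities in the theorem are at most $\|\bar g_R\|+2L\|X_R^\perp\|\le(1+\alpha)S$. Inequality (5) follows because $(1+\alpha)(1-2\alpha)\le1-\alpha-\alpha^2/2$.

*Part (ii).* Choose
$$\alpha=(1-4\delta)\delta,\qquad h_0=\frac{2\kappa}{\mu\delta\varepsilon}=\frac{4\Delta}{\delta^6\kappa^2}.$$
For the original objectives, convexity gives $\mathcal F(X)\ge f(\bar x)-\kappa\|X^\perp\|\ge\inf f-\kappa\|X\|$. The matrix $X_0$ minimizes $\mathcal F(X)+\frac12(\mu+1/h_0)\|X\|^2$, so strong convexity gives $\mathcal F(X_0)+\mu\|X_0\|^2\le f(0)$. Hence $\mu\|X_0\|^2\le\Delta+\kappa\|X_0\|$. As $\mu\Delta\le\kappa^2$, we get $\|X_0\|\le2\kappa/\mu$, and so $\|G_0\|=\|X_0\|/h_0\le\delta\varepsilon$.

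Apply part (i) with smoothness $2L$. Once $h_0e^{-\omega R}\le\alpha\sqrt\gamma/(8L)$, the bound (5) for $f^\mu$ is at most $\frac{1-3\delta}{1-2\delta}\varepsilon\le(1-\delta)\varepsilon$. Lemma 2 gives accuracy $\varepsilon$ for $f$. The bound on $R$ follows from $\alpha\ge\delta/2$ and $\omega\ge2\alpha\sqrt\gamma(1-\alpha)\ge2(1-5\delta)\delta\sqrt\gamma$. ∎

### C. Proof of Theorem 4

Here $K=Q$ and $H=I-Q$, and all gradients and proximal steps refer to the regularized problem. Choose
$$\nu=\frac1{2L},\qquad\theta=(1-5\delta)\frac\varepsilon\kappa,\qquad R=\Big\lceil\frac1\omega\ln\frac{9L\Delta}{\delta\kappa^2}\Big\rceil.$$
Then $\sinh(\omega R)\ge4L\Delta/(\delta\kappa^2)$, so $a_0\kappa\ge2\Delta/(\delta\varepsilon)\ge\|x^*\|$.

*Warm start.* Given $C$, let $X=\operatorname{prox}_{a_0}(C)$ and $G=(C-X)/a_0$, and put
$$\mathcal T(C)=(X-a_0G)(2Q-I).$$
Evaluating $\mathcal T$ takes one communication. By monotonicity of the gradient, both $\mathcal T$ and $C\mapsto a_0G$ are nonexpansive. Direct calculation gives $C-\mathcal T(C)=2X^\perp+2a_0GQ$.

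Let $G^*$ collect the local gradients at $x^*$. Then $G^*Q=0$ and $\|G^*\|\le\kappa$. So $C^*=x^*\mathbf 1^\top+a_0G^*$ is a fixed point, and $\|C^*\|\le\sqrt2a_0\kappa$.

Run $\lfloor\sqrt2\kappa/(\delta\varepsilon)\rfloor$ Halpern steps from $C^0=0$, and let $(X_0,G_0)$ be the pair belonging to the last iterate. Lemma 3 gives
$$\|\bar g_0\|^2+\|X_0^\perp\|^2/a_0^2\le\delta^2\varepsilon^2.$$
By induction, $\|C^j-C^*\|\le\|C^*\|$ for all $j$. Hence $\|G_0\|\le(1+\sqrt2)\kappa$.

*Decay.* We have $P_0=-(X_0+(b_0-\nu)G_0)/a_0$ and $(b_0-\nu)/a_0=\theta\tanh(\omega R/2)\le\theta$. Thus
$$E_0\le\|\bar g_0\|^2+\Big(\frac{\|X_0^\perp\|}{a_0}+\theta\|G_0^\perp\|\Big)^2-\theta^2\|G_0^\perp\|^2\le\delta^2\varepsilon^2+5\delta\varepsilon\theta\kappa.$$

In the last round $a_R=0$ and $h_R=\nu$, so $X_R=AQ$. All nodes therefore hold the same point $x$. By (7), $\|Y_R\|_K=\|\nabla f^\mu(x)\|$ and $\|U_R\|_H=\kappa(x)$. Theorem 1 now gives
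$$(1-\theta^2)\|\nabla f^\mu(x)\|^2\le\theta^2\kappa^2+E_0\le(\theta\kappa+3\delta\varepsilon)^2=(1-2\delta)^2\varepsilon^2.$$
Since $\theta\le\delta$, we get $\|\nabla f^\mu(x)\|\le\frac{1-2\delta}{1-\delta}\varepsilon\le(1-\delta)\varepsilon$. Lemma 2 gives $\|\nabla f(x)\|\le\varepsilon$. The communication count follows from $\omega\ge2\theta$. ∎

## Appendix C: Proofs of Theorems 5 and 2

### A. The hard instance

Define $q\in(0,1)$ by $1-q^2=2\varepsilon/(\beta\kappa)$, and let
$$N=\Big\lfloor\frac{\ln(L\Delta/(2\kappa^2))}{\ln(1/q)}\Big\rfloor.$$
Choose $p$ with $q^{2p}\le3/4$, and let $d=p+N$. Define $B$ by $(Bx)_j=x_j-qx_{j-1}$, where $x_0=0$, and put $w_j=q^{d-j}$. Let $v$ be the positive multiple of $(w_1,\dots,w_p,0,\dots,0)$ with norm $2\Delta/\kappa$. Write $z(x)=Bx-v$.

Let $c=\kappa/\sqrt2$ and
$$\Phi(u)=\max_{\|\lambda\|\le c}\big\{\langle\lambda,u\rangle-\|\lambda\|^2/L\big\}.$$
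This function is convex, and $\nabla\Phi(u)$ is the projection of $Lu/2$ onto the ball of radius $c$. Give the first set of nodes the objective $\Phi(z_{\rm odd}(x))$, the second set $\Phi(z_{\rm even}(x))$, and all other nodes the zero function.

Rows of $B$ of equal parity are orthogonal and have squared norm at most $2$. Hence every $f_k$ is $L$-smooth and $\kappa$-Lipschitz, which implies Assumption 3. Also, $f\ge0$ and $f(0)\le\beta\kappa\|v\|\le\Delta$.

**Lemma 4 (Large gradient).** *If $x_d=0$, then $\|\nabla f(x)\|>\varepsilon$.*

*Proof.* Since $\langle w,Bx\rangle=x_d=0$,
$$\|z(x)\|\ge\frac{\langle w,v\rangle}{\|w\|}\ge q^N\sqrt{1-q^{2p}}\,\|v\|\ge\frac{q^N\Delta}\kappa\ge\frac{2\kappa}L.$$
Write $\nabla f(x)=\beta B^\top\lambda$, where the odd and even parts of $\lambda$ are the two gradients of $\Phi$. Let $\ell_1,\ell_2$ be their norms. One part of $z(x)$ has norm at least $\sqrt2\kappa/L$, so one of $\ell_1,\ell_2$ equals $c$. We treat $\ell_1=c$; the other case is identical.

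We have $(B^\top\lambda)_j=\lambda_j-q\lambda_{j+1}$, with $\lambda_{d+1}=0$. So the odd and even parts of $B^\top\lambda$ have norms at least $\ell_1-q\ell_2$ and $\ell_2-q\ell_1$. By Cauchy–Schwarz,
$$(1-q^2)c=(\ell_1-q\ell_2)+q(\ell_2-q\ell_1)\le\sqrt{1+q^2}\,\|B^\top\lambda\|.$$
Therefore $\|\nabla f(x)\|>\beta(1-q^2)\kappa/2=\varepsilon$. ∎

### B. Proof of Theorem 5

For $p\le j<d$, the set $[j]$ is closed for every node that does not hold row $j+1$. Indeed, if $x\in\mathbb R^{[j]}$ then $z_i(x)=0$ for $i\ge j+2$, and $\nabla\Phi(u)$ is a multiple of $u$.

For $p<j\le d$, let $t_j$ be the number of communications completed when some node first holds a vector outside $\mathbb R^{[j-1]}$. Such vectors can originate only in the group holding row $j$. The other group therefore stays in $\mathbb R^{[j-1]}$ until $t_j+D$ communications are completed. Only that other group can originate a vector outside $\mathbb R^{[j]}$. Hence $t_{j+1}\ge t_j+D$.

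By Lemma 4, $R^\star\ge(N-1)D$. The theorem follows because $1/\ln(1/q)\ge2q^2/(1-q^2)=\beta\kappa/\varepsilon-2$. ∎

### C. Proof of Theorem 2

For (i), use Theorem 4 with $\delta=\max\{\varepsilon/\kappa,(\ln(L\Delta/\kappa^2))^{-1/2}\}$, and Theorem 5 with $\beta=1/2$ and $D=1$.

For (ii), the hypotheses make the logarithm in Theorem 3(ii) of order $\ln(L\Delta/\kappa^2)$, and $\gamma\ge(1-\rho)/2$. On the path, $1-\rho=\sin^2(\pi/(2n))\ge1/n^2$. Apply Theorem 5 to its two outer thirds, with $\beta=1/3$ and $D\ge n/3\ge1/(3\sqrt{1-\rho})$. ∎

## Appendix D: Proof for LD-SGD with Halving

### A. Additional notation

Throughout, $\eta\le1/(2L)$. Let
$$V_t=\mathbb E\|X_t^\perp\|^2,\qquad\beta_t=\sum_{s<t}\rho_{s,t-1},$$
$$\Gamma_t=\nabla\mathcal F(X_t)-\nabla\mathcal F(X_tQ),\qquad e_t=\langle\Gamma_t,X_t^\perp\rangle.$$
Then $\beta_{t+1}=\rho_t(\beta_t+1)$. By (9) and smoothness, $\|\Gamma_t\|^2/L\le e_t\le L\|X_t^\perp\|^2$.

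Let $g_t=\frac1n\sum_k\nabla f_k(x_t^{(k)})$ and $x_t^+=\bar x_t-\eta g_t$. Finally, put $N_*=\lceil2/(\eta L)\rceil\ge4$ and $N_t=T+1-t+N_*$.

### B. Useful lemmas

The next three lemmas hold for every update scheme.

**Lemma 5 (Residual errors).** *We have $\sqrt{V_t}\le\eta(\kappa\beta_t+\sigma\sqrt{\beta_t})$ and*
$$\eta\,\mathbb Ee_t\le V_t-V_{t+1}+3\eta^2\big(\sigma^2+\kappa^2(\beta_t+1)\big).$$

*Proof.* Up to a matrix with equal columns, $X_t-\eta\nabla\mathcal F(X_t)$ equals $X_t^\perp-\eta\Gamma_t-\eta\nabla\mathcal F(X_tQ)^\perp$. The last term has norm at most $\eta\kappa$, and $\|X_t^\perp-\eta\Gamma_t\|^2\le\|X_t^\perp\|^2-\eta e_t$. Adding the noise and applying $W_t$ gives
$$V_{t+1}\le\rho_t^2\big[(\sqrt{V_t}+\eta\kappa)^2+\eta^2\sigma^2-\eta\,\mathbb Ee_t\big],$$
where the bracket is nonnegative. The first claim follows by induction from $V_1=0$. For the second, bound $\rho_t$ by $1$ and use $2\eta\kappa\sqrt{V_t}\le\eta^2(3\kappa^2\beta_t+\sigma^2)$. ∎

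**Lemma 6 (One step).** *For every $z$,*
$$f(x_t^+)-f(z)\le\frac{\|\bar x_t-z\|^2-\|x_t^+-z\|^2}{2\eta}+\frac32e_t.$$

*Proof.* Apply convexity of $f_k$ at $x_t^{(k)}$ and then at $\bar x_t$, and average over $k$. This gives
$$f(z)\ge f(\bar x_t)+\langle g_t,z-\bar x_t\rangle-e_t.$$
Since $\|g_t-\nabla f(\bar x_t)\|^2\le Le_t$, smoothness gives
$$f(x_t^+)\le f(\bar x_t)-\tfrac{3\eta}4\|g_t\|^2+\eta\|g_t\|\sqrt{Le_t}\le f(\bar x_t)-\tfrac\eta2\|g_t\|^2+\tfrac12e_t.$$
Subtract the first inequality from the second. ∎

**Lemma 7 (Last iterate).**
$$\mathbb E\|\nabla f(\bar x_{T+1})\|^2\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\sum_{t=1}^T\frac{\mathbb Ee_t}{\eta N_t^2}.$$

*Proof.* For $N\ge4$, let $\Psi_N(x,p)=\max_y\psi_N(x,p,y)$, where
$$\psi_N(x,p,y)=\frac{\eta(f(p)-f(y))}N+\frac{3\|x-\frac{2p+y}3\|^2}{2N(N-1)}-\frac{\|p-y\|^2}{3N(N-2)}.$$
The coefficient of $\|y\|^2$ is $-\frac1{6(N-1)(N-2)}$, so $\psi_N$ is strongly concave in $y$. Set $p_1=\bar x_1$ and $p_{t+1}=p_t+\frac3{N_t}(x_t^+-p_t)$.

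*Gradient step.* Fix $t$ and $y$. Write $N=N_t$, $z=(2p_t+y)/3$, $u=p_t-y$, and $w=p_t-p_{t+1}$. Using convexity twice,
$$\frac{f(p_{t+1})-f(y)}{N-1}-\frac{f(p_t)-f(y)}N\le\frac{3f(x_t^+)-2f(p_t)-f(y)}{N(N-1)}\le\frac{3(f(x_t^+)-f(z))}{N(N-1)}.$$
Apply Lemma 6 and note that $z-x_t^+=(Nw-u)/3$. We obtain
$$\begin{aligned}&\psi_{N-1}(x_t^+,p_{t+1},y)-\psi_N(\bar x_t,p_t,y)-\frac{9\eta e_t}{2N(N-1)}\\&\quad\le\frac{\|(N-2)w-u\|^2}{6(N-1)(N-2)}-\frac{\|Nw-u\|^2}{6N(N-1)}-\frac{\|u-w\|^2}{3(N-1)(N-3)}+\frac{\|u\|^2}{3N(N-2)}\\&\quad=\frac1{3(N-1)}\Big[\frac{\|u\|^2}{N-2}-\|w\|^2-\frac{\|u-w\|^2}{N-3}\Big]\le0,\end{aligned}$$
where the last step is Cauchy–Schwarz. Maximizing over $y$ gives the same inequality for $\Psi$.

*Noise.* Write $\bar x_{t+1}=x_t^++\zeta$. Given the past, $\zeta$ has mean zero and second moment at most $\eta^2\sigma^2/n$. Put $j=N-1$, and let $y^*$ attain $\Psi_j(x_t^+,p_{t+1})$. Apart from a mean-zero term that does not involve $y$, the difference $\psi_j(x_t^++\zeta,p_{t+1},y)-\Psi_j(x_t^+,p_{t+1})$ is at most
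$$\frac{3\|\zeta\|^2}{2j(j-1)}-\frac{\langle\zeta,y-y^*\rangle}{j(j-1)}-\frac{\|y-y^*\|^2}{6(j-1)(j-2)}\le\frac{3\|\zeta\|^2}{j(j-1)}.$$
Now sum over $t$, and use $\Psi_{N_1}(\bar x_1,\bar x_1)\le\eta\Delta/T$. With $p=p_{T+1}$ and $\Psi=\Psi_{N_*}(\bar x_{T+1},p)$,
$$\mathbb E\Psi\lesssim\frac{\eta\Delta}T+\frac{\eta^3L\sigma^2}n+\sum_{t=1}^T\frac{\eta\,\mathbb Ee_t}{N_t^2}.$$

*Final gradient.* Taking $y=p$ gives $\Psi\ge3\|\bar x_{T+1}-p\|^2/(2N_*^2)$. Taking $y=p-\nabla f(p)/L$ and using $N_*-2\ge1/(\eta L)$ gives $\Psi\ge\eta\|\nabla f(p)\|^2/(6LN_*)$. Since $N_*\le5/(2\eta L)$, smoothness yields $\|\nabla f(\bar x_{T+1})\|^2\le40\Psi/\eta^2$. ∎

### C. Proofs of Theorem 6 and Corollary 1

Suppose step $t$ lies in a round of length $\ell$. The $j$-th earlier round has length at most $2\ell\cdot2^{j/M}$, and its steps have weight $\rho^j$ in $\beta_t$. We also have $\rho2^{1/M}\le\rho+1/M\le(1+\rho)/2$ and $T-t\ge M(\ell-1)$. Therefore
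$$\beta_t+1\le\frac{4\ell}{1-\rho}\le\frac4{1-\rho}+\frac{4N_t}m.\tag{10}$$
We split the sum in Lemma 7 into two parts.

*Early steps, $N_t>mN_*$.* Since $N_*\ge4/(1-\rho)$, (10) gives $\beta_t+1\le5N_t/m$. Use Lemma 5 and sum by parts, with $V_1=0$:
$$\begin{aligned}\sum_{\rm early}\frac{\mathbb Ee_t}{\eta N_t^2}&\le\sum_{\rm early}\Big[\frac{2V_t}{\eta^2N_t^3}+\frac{3(\sigma^2+\kappa^2(\beta_t+1))}{N_t^2}\Big]\\&\lesssim\sum_{\rm early}\Big[\frac{\sigma^2}{N_t^2}+\frac{\kappa^2}{mN_t}\Big]\lesssim\frac{\eta L\sigma^2+\kappa^2\ln(2+\eta LT)}m.\end{aligned}$$

*Late steps, $N_*<N_t\le mN_*$.* Here use $\mathbb Ee_t\le LV_t\le2L\eta^2(\sigma^2\beta_t+\kappa^2\beta_t^2)$. With (10),
$$\sum_{\rm late}\frac{\mathbb Ee_t}{\eta N_t^2}\lesssim\eta^2L^2\Big(\frac{\sigma^2}{1-\rho}+\frac{\kappa^2}{(1-\rho)^2}\Big)+\frac{\eta L\sigma^2\ln m+\kappa^2}m.$$
This proves Theorem 6.

For Corollary 1, take a small constant $c$ and a large constant $C$, and set
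$$\eta=\frac{c(1-\rho)\varepsilon}{L\kappa},\qquad M=\Big\lceil\frac{C\kappa^2}{(1-\rho)\varepsilon^2}\ln\frac{L\Delta}{\varepsilon^2}\Big\rceil.$$
Let $J\ge0$ be the least integer with $T\ge C\Delta/(\eta\varepsilon^2)$. Then $T\le\max\{M,3C\Delta/(\eta\varepsilon^2)\}$. It follows that $\ln(2+\eta LT)\lesssim\ln(CL\Delta/\varepsilon^2)$, so the bound of Theorem 6 is at most $\varepsilon^2$. It also follows that $J+1\lesssim\ln(L\Delta/\varepsilon^2)$. ∎

## Appendix E: Proof of Theorem 7

Split the nodes into two halves with objectives $f_+$ and $f_-$. Nodes in the same half always agree, and a communication multiplies the difference between the halves by $\rho$. By translating the objectives, we may choose any starting point. Let $\phi_c$ be the Huber function with $\phi_c(0)=0$ and $\phi_c'(v)=\max\{-c,\min\{Lv,c\}\}$.

*Part (i).* Let $s=2\varepsilon/\kappa$ and $c=\sqrt{1-s^2}$, so that $s^2\le1/2$. On $\mathbb R^2$, take
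$$f_\pm(x)=\phi_\kappa(sx_1\pm cx_2),$$
and start at $(\Delta/(\kappa s),0)$. These objectives are convex, $L$-smooth and $\kappa$-Lipschitz, and the initial error is at most $\Delta$.

By symmetry, the halves are always at points $(u,-w)$ and $(u,w)$. Put $v=su-cw$ and $z=cu+sw$. A gradient step decreases $v$ by at most $v$, does not decrease $w$, and leaves $z$ unchanged. A communication replaces $w$ by $\rho w$. Hence $v,w\ge0$ throughout, so that
$$w=sz-cv\le sz,\qquad u=cz+sv\ge cz.$$
Each communication lowers $z$ by $(1-\rho)sw\le(1-\rho)s^2z$. After $R$ communications,
$$su\ge\frac{c^2\Delta}\kappa\big(1-(1-\rho)s^2\big)^R\ge\frac\Delta{2\kappa}e^{-2(1-\rho)s^2R}.$$
At the average $(u,0)$, the gradient norm is $s\phi_\kappa'(su)$. It is at most $\varepsilon$ only if $su\le\kappa/(2L)$. This proves (i).

*Part (ii).* First give every node $\phi_{2\varepsilon}$ and start at $\Delta/(2\varepsilon)$. Each step moves by at most $2\eta\varepsilon$, and success requires $x\le\varepsilon/L\le\Delta/(4\varepsilon)$. Thus
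$$\eta T\ge\Delta/(8\varepsilon^2).\tag{11}$$

Next take $f_\pm(x)=\varphi(x)\mp\kappa x$ with $\varphi'(x)=\frac L4(3x+|x|)$, and start at the minimizer $0$ of $f$. Write the positions of the halves as $\bar x_t\pm w_t$. By induction, $w_t\ge0$, $\bar x_t\le0$, and
$$w_{t+1}\ge\rho_t\big((1-\eta L)w_t+\eta\kappa\big),\qquad|\bar x_{t+1}|\ge(1-\eta L)|\bar x_t|+\frac{\eta L}4w_t.$$
Let $\ell=\lceil8/(\eta L)\rceil\ge16$. Then $(1-\eta L)^\ell\ge4^{-9}$, and $\ell\le T$ by (11). Unrolling both recursions gives
$$\varepsilon\ge\frac L2|\bar x_{T+1}|\gtrsim\frac\kappa{\ell^2}\sum_{T-\ell<s<t\le T}\rho_{s,t-1}.$$

The round lengths are non-decreasing, so the last $\ell$ steps contain at most $1+\ell R/T$ communications. Cut these steps after every $(\lfloor\frac1{2(1-\rho)}\rfloor+1)$-th communication. This produces $N\le3+2(1-\rho)\ell R/T$ blocks, and $\rho_{s,t-1}\ge1/2$ whenever $s<t$ lie in the same block.

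There are at least $\frac12(\ell^2/N-\ell)$ such pairs. Hence $\varepsilon\gtrsim\kappa(1/N-1/\ell)$, and so $N\ge\min\{\ell/2,c'\kappa/\varepsilon\}$ for an absolute constant $c'>0$. This minimum is at least $6$ when $\varepsilon/\kappa$ is small. Therefore
$$(1-\rho)R\gtrsim\min\Big\{T,\frac{\kappa T}{\varepsilon\ell}\Big\}.$$
By (11), $T\ge T/\ell\gtrsim L\Delta/\varepsilon^2$, which gives both inequalities in (ii). ∎
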